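# Fixed confidence community mode estimation at every population size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner samples individuals with replacement from a population of unknown size $N$. It sees the community of each individual and whether she has appeared before, and must name the largest community with error probability at most $\delta$. Pai, Karamchandani and Nair bounded the sample complexity of this task for a fixed population as $\delta\downarrow0$. Their bounds differ by a factor of up to two, and they left open what happens when $N$ grows. We identify an explicit characteristic time and prove non-asymptotic lower and upper bounds in terms of it, both with leading constant one. For a fixed number of communities, a single algorithm is thereby first-order optimal uniformly over all population sizes, up to an iterated logarithm that we show to be unavoidable. On each fixed population, the same algorithm is optimal up to an additive constant.

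## 1. Introduction

In opinion polls, wildlife surveys and database queries, the same individual may be sampled several times, and the sampler can often tell when this happens. We study how much this *identity information* helps in finding the largest of $K$ disjoint communities, the *community mode*, at a prescribed confidence.

Let $N$ be the population size, $\Delta$ the difference between the two largest community sizes, and $\tau_\delta$ the number of samples used. The closest earlier work is by Pai, Karamchandani and Nair [1]. They prove (Lemma 4.1) that every sound algorithm satisfies
$$\mathbb E[\tau_\delta]\ge\frac{\log(1/(2.4\delta))}{\log(1+(\Delta+1)/N)}.\tag{1}$$
Their main theorem (Theorem 4.6) states that their IB-CME algorithm satisfies, on each fixed population,
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le\frac1{\log(1+\Delta/N)},\tag{2}$$
together with an almost sure version. To our knowledge, these are the best bounds available.

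The constants in (1) and (2) differ by a factor close to two when $\Delta=1$. More importantly, (2) describes a regime in which every individual has been seen many times. It says nothing about a population that is large relative to $\log(1/\delta)$. In the experiments of [1, Section 5], the benefit of identity information fades as $N$ grows, and the authors ask whether this reflects a weakness of their algorithm or of their lower bound.

Without identity information, the task is to find the mode of a discrete distribution. Shah et al. [2] gave a lower bound for it, which is attained as $\delta\downarrow0$ in [3] and [1]. Jain et al. [4] studied the fixed budget version of our problem and showed the value of counting distinct individuals. Characteristic times and generalized likelihood ratio (GLR) stopping rules go back to Chernoff [5] and Garivier and Kaufmann [6]; see Degenne and Serré [7] for a recent general theory. These results concern a fixed instance, and [5, 6, 7] assume independent observations. Here the observations are Markovian, and the rate at which they carry information changes as the population is explored.

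Our contributions are as follows.

(i) We define a characteristic time $T_{\boldsymbol d}(x)$ and show that every sound algorithm needs $(1-o(1))\,T_{\boldsymbol d}(\log(1/\delta))$ samples. The error term is uniform in the community sizes (Theorem 3.2).

(ii) We give a sound algorithm that uses $(1+o(1))\,T_{\boldsymbol d}\big(\log(K/\delta)+\log\log(eN/\Delta)\big)$ samples, again with a uniform error term. On each fixed population it attains (1) up to an additive constant, which closes the gap between (1) and (2) (Theorem 3.4).

(iii) We show that the iterated logarithm cannot be removed (Theorem 3.6).

(iv) We answer the question from [1]. The bound (1) is loose for large populations, where the benefit of identity information fades for every algorithm (Section 4).

## 2. Problem formulation

We use the model of [1]. An *instance* is a vector $\boldsymbol d=(d_1,\dots,d_K)$ of $K\ge2$ positive integers with a unique largest entry. The learner knows $K$, but not $N=\sum_jd_j$. For the analysis, we label the communities so that $d_1>d_2\ge\dots\ge d_K$, and put $\Delta=d_1-d_2$ and $p_j=d_j/N$.

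At each time $t$, an individual is drawn uniformly with replacement. The learner observes her community $x_t$ and the indicator $\sigma_t$ that she is new. Let $S_j(t)$ be the number of distinct individuals seen from community $j$, and let $S(t)=\sum_jS_j(t)$. Up to a factor that does not depend on $\boldsymbol d$, the likelihood of the first $t$ observations is [1, Eq. (13)]
$$\mathcal L_{\boldsymbol d}(t)=N^{-t}\prod_{j=1}^K\prod_{l=0}^{S_j(t)-1}(d_j-l).\tag{3}$$

An algorithm, possibly randomized, consists of a stopping time $\tau_\delta$ and an estimate $\hat a$. It is *$\delta$-PC* if, on every instance, it stops with a wrong estimate with probability at most $\delta$. Throughout, $0<\delta\le1/4$, and
$$L=\log\frac1\delta,\qquad \Lambda=\log\frac K\delta+\log\log\frac{eN}{\Delta},$$
$$g^*=(p_1+p_2)\,kl\Big(\frac{p_1}{p_1+p_2},\frac12\Big),\qquad h^*=\log\Big(1+\frac{\Delta+1}N\Big).$$
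Here $kl$ is the binary relative entropy. The optimal identityless sample complexity is asymptotic to $L/g^*$ as $\delta\downarrow0$ [2, 3].

The letters $c,C$ denote positive *absolute* constants, which may change from line to line. The symbol $\asymp$ means equality up to such constants.

## 3. Mode estimation with identity-based sampling

We first define the characteristic time and state the lower bound. For $\mu>0$, let $q_\mu=1-e^{-\mu}$ and $\psi(\mu)=\log(e^\mu-1)$. For $a\ge b\ge0$ and $t\ge s\ge0$, define
$$F_\mu(a,b)=\sup_{0\le w<\mu}\big\{a\psi(\mu+w)+b\psi(\mu-w)-(a+b)\psi(\mu)+w\big\},$$
$$R_\mu(s,t)=\sup_{\nu>0}\big\{t\log(\nu/\mu)-s[\psi(\nu)-\psi(\mu)]\big\},$$
$$\mathcal Z(a,b,s,t)=\inf_{\mu>0}\{F_\mu(a,b)+R_\mu(s,t)\}.$$
Section 3.2 explains these expressions. The *information function* and the *characteristic time* of $\boldsymbol d$ are
$$I_{\boldsymbol d}(\lambda)=\mathcal Z(d_1q_\lambda,\,d_2q_\lambda,\,Nq_\lambda,\,N\lambda),\qquad T_{\boldsymbol d}(x)=N\,I_{\boldsymbol d}^{-1}(x).$$

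**Lemma 3.1.** *The function $I_{\boldsymbol d}$ is a continuous increasing bijection of $(0,\infty)$, and $T_{\boldsymbol d}(x)/x$ is nonincreasing. For all $x>0$,*
$$\frac x{h^*}\le T_{\boldsymbol d}(x)\le\frac x{g^*},\qquad T_{\boldsymbol d}(x)\asymp N\log\Big(1+\frac{d_1x}{\Delta^2}\Big)+\frac{Nx}\Delta.\tag{4}$$

**Theorem 3.2.** *Let $K'=1$ if $N\ge L^3$, and $K'=K$ otherwise. Every $\delta$-PC algorithm satisfies, on every instance,*

*(a) $\mathbb E[\tau_\delta]\ge c\,T_{\boldsymbol d}(L)$;*

*(b) $\mathbb E[\tau_\delta]\ge\Big(1-C\big(\frac{K'\log L}{L}\big)^{1/3}\Big)\,T_{\boldsymbol d}(L)$.*

Lemma 3.1 is proved in Appendix A, and Theorem 3.2 in Appendix C.

### 3.1. The U-CME algorithm

Let $\tilde a_t$ and $\tilde b_t$ be the communities with the largest and second largest values of $S_j(t)$, with ties broken arbitrarily. The *Uniform Community Mode Estimation* (U-CME) algorithm monitors two statistics.

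The first is evaluated at *checkpoints*. For $i=0,1,\dots$, put
$$\ell_i=\log\frac{K(i+2)}\delta,\qquad\beta_i=\ell_i+6\log\ell_i+8.$$
The checkpoints of epoch $i$ are the integers in $[2^i,2^{i+1})$ that differ from $2^i$ by a multiple of $\lceil2^i/\ell_i\rceil$. The algorithm generates a unit rate Poisson process $M(\cdot)$, independent of the samples. At checkpoint $u$, it uses the first $t=M(u)$ samples to compute
$$Z(u)=\mathcal Z\big(S_{\tilde a_t}(t),\,S_{\tilde b_t}(t),\,S(t),\,t\big).$$

The second statistic is evaluated after every sample. With the argument $t$ suppressed on the right, it is
$$Y(t)=\sum_{j=1}^K\log\frac{S_j!}{(S_j+1)(S_j+2)}-t\log S+(t-S)\log\big(S+S_{\tilde a}-S_{\tilde b}+1\big).$$

> **Algorithm 1 (U-CME).** For each checkpoint $u$ in increasing order, with $i$ its epoch:
>
> 1. Sample until $M(u)$ samples have been drawn in total. After each sample, stop if $Y(t)\ge\log(2/\delta)$.
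> 2. Stop if $Z(u)\ge\beta_i$.
>
> On stopping, output $\tilde a_t$.

### 3.2. Stopping rule interpretation

At checkpoint $u$, the numbers of appearances of the individuals are independent Poisson variables with unknown mean $\lambda=u/N$. Hence the $S_j$ are independent $\mathrm{Bin}(d_j,q_\lambda)$ variables. Given the set of individuals seen, $M(u)$ is a sum of $S$ independent zero-truncated Poisson variables. This factorization is classical in capture–recapture analysis [8, 9].

For a candidate value $\mu$ of $\lambda$, the term $R_\mu$ measures how poorly $\mu$ explains the number of repeats. The term $F_\mu$ measures how poorly the two leading counts are explained if the runner-up is in fact larger than the leader (Lemma A.2). Thus $Z$ is a GLR-type statistic in which the unknown population size is minimized out. It involves four numbers and nested scalar optimizations, whatever the value of $K$. It places no prior on $\boldsymbol d$, and so pays no penalty of order $\log N$ or more. The use of geometric epochs to obtain an iterated logarithm goes back to Darling and Robbins [10].

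The statistic $Y$ is a simple variant of the mixture statistic in [1, Eq. (14)], with the alternative restricted to instances in which the leader is *strictly* beaten. It is used only for part (b) of Theorem 3.4.

### 3.3. Correctness and uniform optimality

**Theorem 3.3.** *U-CME is $\delta$-PC.*

The next theorem is our main result.

**Theorem 3.4.** *On every instance and for every $\delta\le1/4$, the stopping time of U-CME satisfies the following.*

*(a)*
$$\mathbb E[\tau_\delta]\le\left(1+C\Big(\frac{\log(K\Lambda)}\Lambda\Big)^{1/3}\right)T_{\boldsymbol d}(\Lambda).$$

*(b) $\mathbb E[\tau_\delta]\le L/h^*+C_{\boldsymbol d}$, where $C_{\boldsymbol d}$ depends only on $\boldsymbol d$. Moreover, $\limsup_{\delta\to0}\tau_\delta/L\le1/h^*$ almost surely.*

Both theorems are proved in Appendix B. Lemma 3.1 gives $T_{\boldsymbol d}(\Lambda)\le(\Lambda/L)\,T_{\boldsymbol d}(L)$, so Theorems 3.2(b) and 3.4(a) imply the following.

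**Corollary 3.5.** *Fix $K$. Along any sequence of pairs $(\boldsymbol d,\delta)$ with $\delta\to0$ and $\log\log(eN/\Delta)=o(L)$,*
$$\mathbb E[\tau_\delta^{\text{U-CME}}]\sim T_{\boldsymbol d}(L)\sim\inf\mathbb E[\tau_\delta].$$
*The infimum is over all $\delta$-PC algorithms, including those tailored to $\boldsymbol d$. The conclusion also holds for growing $K$, provided that $\log K+K'\log L=o(L)$.*

For fixed $K$, this places no restriction on $N$. It excludes only extremely small values of $p_1-p_2=\Delta/N$. Some such exclusion is necessary, because of a phenomenon discovered by Farrell [11] for i.i.d. observations.

**Theorem 3.6.** *Fix $K$, $\delta$ and a $\delta$-PC algorithm. There is a sequence of instances with $\Delta/N\to0$ along which*
$$\liminf\ \mathbb E[\tau_\delta]/T_{\boldsymbol d}(\Lambda)\ge1-2\delta\qquad\text{and}\qquad\mathbb E[\tau_\delta]/T_{\boldsymbol d}(L)\to\infty.$$

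The proof is in Appendix C. We add three remarks.

- Since $\log(K\Lambda)\le2\Lambda$, U-CME always uses at most $C\,T_{\boldsymbol d}(\Lambda)$ samples on average. With Theorem 3.2(a) and (4), this gives closed form bounds at moderate $\delta$.
- The expressions in (1) and (2) can have the wrong order when $N$ grows. For $K=2$, $\Delta=1$ and $L=o(\log N)$, they are of order $NL$, whereas the sample complexity is of order $N\log N$.
- The improvement from $\Delta$ to $\Delta+1$ in Theorem 3.4(b) uses the uniqueness of the mode, which is also assumed in [1].

## 4. Comparison with identityless sampling

Let $T_0(x)=x/g^*$ be the identityless characteristic time. The following lemma is proved at the end of Appendix A.

**Lemma 4.1.** *Along a sequence of pairs $(\boldsymbol d,x)$ with $x\ge1$:*

*(a) if $T_0(x)/N\to0$, then $T_{\boldsymbol d}(x)\sim T_0(x)$;*

*(b) if $\Delta/d_1\to0$ and $x/\Delta\to0$, then $T_{\boldsymbol d}(x)\sim N\log\big(1+T_0(x)/N\big)$;*

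*(c) if $\boldsymbol d$ is fixed and $x\to\infty$, then $T_{\boldsymbol d}(x)\sim x/h^*$.*

Part (a) and Theorem 3.2 answer the question raised in [1]. If the proportions and $\delta$ are fixed and $N\to\infty$, our lower bound tends to $(1-C(\log L/L)^{1/3})\,L/g^*$. So no algorithm can retain the gain suggested by (1). Part (b) describes the transition in a close race. Identity information starts to help when the identityless sample size becomes comparable to $N$, and the gain grows without bound beyond that point.

## 5. Concluding remarks

One function $T_{\boldsymbol d}$ governs community mode estimation, from populations so large that repeats are rare to populations that are sampled many times over. U-CME attains it without knowing which situation it faces.

We have not optimized the thresholds or the exponent $1/3$, and we report no experiments. When $K$ grows faster than Corollary 3.5 allows, our bounds need not match. The exact dependence on $K$ in that range remains open.

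## References

[1] M. Pai, N. Karamchandani, J. Nair. Fixed confidence community mode estimation. arXiv:2309.12687, 2023.

[2] D. Shah, T. Choudhury, N. Karamchandani, A. Gopalan. Sequential mode estimation with oracle queries. *AAAI*, 2020.

[3] S. A. Jain et al. PAC mode estimation using PPR martingale confidence sequences. *AISTATS*, 2022.

[4] S. A. Jain, S. Goenka, D. Bapna, N. Karamchandani, J. Nair. Sequential community mode estimation. *Performance Evaluation*, 2021. arXiv:2111.08535.

[5] H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.* 30, 1959.

[6] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[7] R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

[8] L. Sanathanan. Estimating the size of a multinomial population. *Ann. Math. Statist.* 43, 1972.

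[9] D. Böhning, P. G. M. van der Heijden. A covariate adjustment for zero-truncated approaches to estimating the size of hidden and elusive populations. *Ann. Appl. Stat.* 3, 2009.

[10] D. A. Darling, H. Robbins. Iterated logarithm inequalities. *Proc. Natl. Acad. Sci. USA* 57, 1967.

[11] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35, 1964.

[12] G. Bennett. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* 57, 1962.

[13] Y. Yu. Monotonic convergence in an information-theoretic law of small numbers. *IEEE Trans. Inform. Theory* 55, 2009.

[14] T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[15] L. Chen, J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

## Appendix A. The characteristic time

Once $\lambda>0$ is given, we abbreviate
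$$q=q_\lambda,\quad s_j=d_jq,\quad s=Nq,\quad V_j=s_je^{-\lambda},\quad I=I_{\boldsymbol d}(\lambda).$$

**Binomial divergences.** Let $\Psi(z,V)=z\log(1+z/V)$. It increases in $z$ and decreases in $V$. For $0<\theta\le1$,
$$\theta^2\Psi(z,V)\le\Psi(\theta z,V)\le\theta\Psi(z,V),\qquad\Psi(z,\theta V)\le\Psi(z,V)/\theta.$$
For real $0\le x\le n$, let $B_\mu(x,n)=n\,kl(x/n,q_\mu)$. With $z=|x-nq_\mu|$ and $V=nq_\mu e^{-\mu}$,
$$\tfrac12\Psi(z,V)\le B_\mu(x,n)\le3\Psi(z,V).\tag{5}$$
The left inequality is Bennett's bound [12] on the binomial Cramér transform. For the right one, write $B_\mu$ as a sum of two terms $(y\pm z)\log(1\pm z/y)\mp z$, one of each sign, with $y\in\{nq_\mu,ne^{-\mu}\}$. In both terms $y\ge V$. The term with the upper sign is at most $\Psi(z,y)$. The other has $z\le y$ and is at most $z^2/y\le2\Psi(z,y)$.

**Zero-truncated Poisson laws.** These form an exponential family with log-partition function $A(\eta)=\psi(e^\eta)$. The mean at rate $\nu=e^\eta$ is $\nu/q_\nu=\frac\nu2+\frac\nu2\coth\frac\nu2$. The derivative of $x\coth x$ lies in $[0,1]$, so
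$$\nu/2\le A''(\log\nu)\le\nu.\tag{6}$$
With $y=\log(\lambda/\mu)$, the relative entropy between rates $\lambda$ and $\mu$ is
$$D(\lambda,\mu)=\lambda y/q-\psi(\lambda)+\psi(\mu).$$
The supremum defining $R_\mu(s,N\lambda)$ is attained at $\nu=\lambda$, so $R_\mu(s,N\lambda)=sD(\lambda,\mu)$. For $\mu\le\lambda$, Taylor's formula and (6) give
$$D(\lambda,\mu)\ge\frac\lambda2(y-1+e^{-y})\ge\max\Big\{\frac{(\lambda-\mu)^2}{4\lambda},\ \frac{\lambda y^2}{4+2y}\Big\}.\tag{7}$$

Clearly $F_\mu(a,b)$ is nonnegative, nondecreasing in $a$ and nonincreasing in $b$. The next lemma shows that it is stable under perturbations, uniformly in all its arguments. Put $F_0(a,b)=(a+b)\,kl(\frac a{a+b},\frac12)$.

**Lemma A.1.** *Let $a>b\ge0$ and $g=a-b$.*

*(a) If $\mu>0$, $0<\varepsilon\le1/8$, $a'\ge a-\varepsilon^{3/2}g$ and $0\le b'\le b+\varepsilon^{3/2}g$, then $F_\mu(a',b')\ge(1-8\varepsilon)F_\mu(a,b)$.*

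*(b) If $0\le\mu\le\lambda$, then $F_\mu(a,b)\le F_\lambda(a,b)\le e^{4(\lambda-\mu)}F_\mu(a,b)+\lambda-\mu$.*

*Proof.* Let $r=\sinh(w/2)/\sinh(\mu/2)\in[0,1)$. Using $e^x-1=2e^{x/2}\sinh(x/2)$, the objective defining $F_\mu(a,b)$ equals $g\alpha+w-b\kappa$, where
$$\alpha=\psi(\mu+w)-\psi(\mu)=\tfrac w2+\log\big(\cosh\tfrac w2+r\cosh\tfrac\mu2\big),$$
$$\kappa=2\psi(\mu)-\psi(\mu+w)-\psi(\mu-w)=-\log(1-r^2).$$
As functions of $w$, $\alpha$ is concave, $r$ is convex, and both vanish at $0$. For $0<\theta\le1$ we thus have $\alpha(\theta w)\ge\theta\alpha(w)$, $r(\theta w)\le\theta r(w)$ and $\kappa(\theta w)\le\theta^2\kappa(w)$. Hence, for every $g'\ge0$,
$$\theta g'\alpha(\theta w)+\theta w-b\kappa(\theta w)\ge\theta^2\,[g'\alpha(w)+w-b\kappa(w)].\tag{8}$$

(a) Take $\theta=1-4\varepsilon$. At the point $\theta w$ we have $1-r^2\ge4\varepsilon$ and $\alpha\ge\log(1+r)\ge r/2$. So $\kappa\le r^2/\sqrt{1-r^2}\le\alpha/\sqrt\varepsilon$ there. The objective for $(a',b')$ at $\theta w$ is therefore at least
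$$(1-2\varepsilon^{3/2}-\varepsilon)\,g\alpha(\theta w)+\theta w-b\kappa(\theta w).$$
The first factor is at least $\theta$. Apply (8) with $g'=g$, and use $\theta^2\ge1-8\varepsilon$.

(b) Parametrize the supremum by $r$. For fixed $r$, the value of $\kappa$ does not depend on $\mu$, while
$$\partial_\mu w=\frac{r\cosh(\mu/2)}{\cosh(w/2)}=:\chi\in[0,1],\qquad\partial_\mu\alpha=\frac{re^{\mu/2}}{2\cosh(w/2)}\in[0,\chi].$$
This proves monotonicity. Also $\alpha\ge\log(1+\chi)\ge\chi/2$, so $\partial_\mu\alpha\le2\alpha$. Passing from $\mu$ to $\lambda$ thus adds at most $\lambda-\mu$ to $w$ and multiplies $\alpha$ by at most $1/\theta$, where $\theta=e^{-2(\lambda-\mu)}$. Now (8) with $g'=g/\theta$ gives the upper bound.

As $\mu\downarrow0$, we have $w\to0$ and $\alpha\to\log(1+r)$, uniformly in $r$. So $F_\mu(a,b)\to\sup_r\{a\log(1+r)+b\log(1-r)\}=F_0(a,b)$, which covers the case $\mu=0$. ∎

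**Lemma A.2.** *Fix $\mu>0$, and let $w(x,n)=\log\frac n{n-x}-\mu$.*

*(a) If $a\le n$, $b\le n'$ and $n'\ge n+1$, then $F_\mu(a,b)\le B_\mu(a,n)+B_\mu(b,n')$.*

*(b) If $a>b$, there is $m^*>a$ with $w(a,m^*)+w(b,m^*+1)=0$. It satisfies*
$$F_\mu(a,b)=B_\mu(a,m^*)+B_\mu(b,m^*+1),$$
$$\frac b{m^*+1}\le q_\mu\le\frac a{m^*},\qquad2q_\mu m^*\ge\max\{a,\ a+b-q_\mu\}.$$

*(c) If $x\le n\le n^*$, $n>0$ and $x<n^*$, then $B_\mu(x,n)\le B_\mu(x,n^*)+(n^*-n)\big(w(x,n^*)+1\big)$.*

*Proof.* Writing the exponential tilt of a binomial law as $\psi(\mu+w)-\psi(\mu)$ gives
$$B_\mu(x,n)=\sup_{w>-\mu}\{x[\psi(\mu+w)-\psi(\mu)]-nw\}.$$
For $x<n$, the supremum is attained at $w(x,n)$, as a limit when $x=0$. Using $w$ for $a$ and $-w$ for $b$ proves (a).

(b) The sum $w(a,m)+w(b,m+1)$ decreases from $+\infty$ to $-2\mu$ as $m$ runs over $(a,\infty)$, so $m^*$ exists. Since $a/m^*>b/(m^*+1)$, we have $w(a,m^*)=-w(b,m^*+1)\in(0,\mu]$. This gives equality in (a) and the two bounds on $q_\mu$.

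The equation for $m^*$ reads $(1-\frac a{m^*})(1-\frac b{m^*+1})=(1-q_\mu)^2$. The AM–GM inequality then yields $2q_\mu m^*\ge a+b-\frac b{m^*+1}$, which gives the last claim.

(c) We have $\partial_nB_\mu(x,n)=-w(x,n)$. For $n<v\le n^*$,
$$w(x,v)-w(x,n^*)\le\log\frac{n^*-x}{v-x}\le\log\frac{n^*-n}{v-n}.$$
The right side integrates over $(n,n^*)$ to $n^*-n$. ∎

**Proof of Lemma 3.1.** By Lemma A.1(b), values $\mu>\lambda$ may be discarded, so
$$I=\min_{0<\mu\le\lambda}\{F_\mu(s_1,s_2)+sD(\lambda,\mu)\}.\tag{9}$$
The objective is jointly continuous in $(\lambda,\mu)$ by Lemma A.1. By (7), it tends to infinity as $\mu\downarrow0$, locally uniformly in $\lambda$. So the minimum is attained, at $\mu^*$ say, and $I_{\boldsymbol d}$ is continuous.

*Step 1: $I_{\boldsymbol d}(\lambda)/\lambda$ is nondecreasing.* This is a form of the contraction of relative entropy under thinning [13], which we verify directly. For $d,n,\rho>0$, let
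$$\Phi_{d,n}(v)=B_{\rho v}(dq_v,n)+dq_vD(v,\rho v)$$
on the range where $dq_v<n$. With $x=dq_v$ and $f=de^{-v}$,
$$\Phi_{d,n}(v)=x\log\frac xn+(n-x)\log\Big(1-\frac xn\Big)-x\psi(v)+(n\rho-d\log\rho)v,$$
$$\Phi_{d,n}'(v)=f\log\frac f{f+n-d}-d+n\rho-d\log\rho.\tag{10}$$
The first term of (10) is nonincreasing in $f$, because $\log y\le y-1$. So $\Phi_{d,n}$ is convex, and $\Phi_{d,n}(0+)=0$.

Let $d_0=N-d_1-d_2$ and $\Phi=\Phi_{d_1,m}+\Phi_{d_2,m+1}+\Phi_{d_0,n_0}$, omitting the last term if $d_0=0$. Lemma A.2(a) gives $I_{\boldsymbol d}(v)\le\Phi(v)$. Choose $\rho=\mu^*/\lambda$ and $n_0=d_0q/q_{\mu^*}$, and let $m=m^*$ be given by Lemma A.2(b) for $(s_1,s_2,\mu^*)$. Then $\Phi(\lambda)=I$, and convexity gives $I_{\boldsymbol d}(v)\le vI/\lambda$ for $v\le\lambda$.

*Step 2: linear bounds.* Choose instead $m=d_1$, $n_0=d_0$ and $\rho=N/(N+\Delta+1)$. Then (10) gives $\Phi'\le Nh^*$, so
$$I\le N\lambda h^*\le N\lambda.$$
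Also $I_{\boldsymbol d}(v)\ge F_0(d_1q_v,d_2q_v)=Nq_vg^*$. Letting $v\downarrow0$ in Step 1 gives $I\ge N\lambda g^*$. This proves all the claims except the second part of (4).

*Step 3: the order of $I$.* Let $\gamma(\mu)=\log(1+\Delta e^\mu/d_1)$ and $H=\Psi(\Delta q,V_1)=\Delta q\,\gamma(\lambda)$. We claim that
$$H/48\le I\le12H.\tag{11}$$
For the upper bound, Lemma A.2(a) and (5) give
$$I\le F_\lambda(s_1,s_2)\le B_\lambda(s_2,d_1+1)\le3\Psi(2\Delta q,V_1)\le12H.$$

For the lower bound, let $\mu\le\lambda$ and apply Lemma A.2(b) to $(s_1,s_2)$. The deviations $s_1-m^*q_\mu$ and $(m^*+1)q_\mu-s_2$ sum to at least $\Delta q$. Both variances in (5) are at most $(s_1+q_\mu)e^{-\mu}\le2s_1e^{-\mu}$. Hence
$$F_\mu(s_1,s_2)\ge\tfrac12\Psi(\Delta q/2,\,2s_1e^{-\mu})\ge\Delta q\,\gamma(\mu)/16.$$
This suffices if $\gamma(\mu)\ge\gamma(\lambda)/3$.

Otherwise, let $\Gamma=\max\{1,\gamma(\lambda)\}$. Both $\gamma$ and $\log\gamma$ are 1-Lipschitz, so $\lambda-\mu\ge2\Gamma/3$. Also $\lambda\le\gamma(\lambda)+\log(N/\Delta)\le\Gamma N/\Delta$. By (7), $sD(\lambda,\mu)\ge\Delta q\Gamma/9\ge H/9$. This proves (11).

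Finally, put $\zeta=\Delta e^\lambda/d_1$ and
$$J(\lambda)=\Delta\log(1+q\zeta)=\Delta\log\big(1+(e^\lambda-1)\Delta/d_1\big).$$
Concavity of the logarithm gives $H\le J$. Also $J\le2H$: this is clear if $q\ge1/2$, and otherwise $\zeta\le2$, so $\log(1+\zeta)\ge\zeta/2$. Since $J$ is convex with $J(0)=0$, (11) yields
$$T_{\boldsymbol d}(x)\asymp NJ^{-1}(x)=N\log\big(1+(e^{x/\Delta}-1)d_1/\Delta\big).\tag{12}$$
By $y\le e^y-1\le ye^y$ and $d_1\ge\Delta$, the last logarithm lies between the maximum and the sum of $x/\Delta$ and $\log(1+d_1x/\Delta^2)$. ∎

The following concentration estimate is used for both the upper and the lower bound.

**Lemma A.3.** *Draw $M\sim\mathrm{Poisson}(N\lambda)$ samples. Let $0<\varepsilon\le1/8$ and $z=\varepsilon^{3/2}\Delta q$. For $1\le j\le K$, let $G_j=\{|S_j-s_j|\le z\}$. If $\lambda>\varepsilon$, let $G_0$ be the event that, for all $\mu\in(0,\lambda]$,*
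$$\big|M\log(\lambda/\mu)-S[\psi(\lambda)-\psi(\mu)]-sD(\lambda,\mu)\big|\le2\varepsilon sD(\lambda,\mu)+\varepsilon I.\tag{13}$$
*If $\lambda\le\varepsilon$, let $G_0$ be the sure event. Then $\mathbb P(G_j^c)\le4e^{-c\varepsilon^3I}$ for $0\le j\le K$.*

*Proof.* For $j\ge1$, the Chernoff bound and (5) give
$$\mathbb P(G_j^c)\le2e^{-\Psi(z,V_1)/2}\le2e^{-\varepsilon^3H/2}.$$
Likewise $\mathbb P(|S-s|>\varepsilon s)\le2e^{-\varepsilon^2H/2}$, since $\Psi(s,se^{-\lambda})\ge H$. By (11), both bounds have the required form.

Now let $\lambda>\varepsilon$, $W=M-S\lambda/q$ and $v=s\lambda$. Then $v=qN\lambda\ge qI\ge\varepsilon I/2$. Condition on a set of seen individuals with $|S-s|\le\varepsilon s$. By (6), for $|\theta|\le1$,
$$\log\mathbb E\,e^{\theta W}\le S\lambda(e^{|\theta|}-1-|\theta|)\le2v\theta^2.$$
Hence $|W|\le\frac\varepsilon4\min\{v,\sqrt{vI}\}$, except with probability at most $2e^{-\varepsilon^2\min\{v,I\}/128}\le2e^{-\varepsilon^3I/256}$.

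Write $y=\log(\lambda/\mu)$ and $D=D(\lambda,\mu)$. The left side of (13) is $|Wy+(S-s)D|$. By (7), $y\le\max\{\sqrt{8sD/v},\,4sD/v\}$. On the events above we thus have $|W|y\le\varepsilon(sD+I)$, and (13) follows. ∎

**Proof of Lemma 4.1.** Let $\lambda=T_{\boldsymbol d}(x)/N$, so that $I=x$.

(a) By (4), $T_{\boldsymbol d}(x)\le T_0(x)$ and $\lambda\to0$. Conversely, Lemma A.1(b) gives $x\le F_\lambda(s_1,s_2)\le e^{4\lambda}N\lambda g^*+\lambda$.

(b) By (11), $q\log(1+\zeta)\to0$. When $q\le1/2$ we have $\zeta\le2\Delta/d_1$, so $\zeta\to0$ in all cases. By (7) and $\lambda/q\le e^\lambda$,
$$(\lambda-\mu^*)^2\le4e^\lambda x/N\le4\zeta x/\Delta\to0.$$
Lemma A.1(b) now gives $F_\lambda(s_1,s_2)\sim x$.

In the notation of that lemma, $\alpha=\log(1+(e^w-1)/q)\le w/q$ and $\kappa\ge w^2/(q(e^\lambda-1))$. So the objective defining $F_\lambda(s_1,s_2)$ is at most $(\Delta+1)w-d_2w^2/(e^\lambda-1)$. The maximizer of this quadratic has $w/q=O(\zeta)\to0$, so both bounds are asymptotic equalities there. Since $\Delta\to\infty$ and $d_2\sim d_1$,
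$$x\sim\Delta^2(e^\lambda-1)/(4d_1).$$
Finally $g^*\sim\Delta^2/(4Nd_1)$, so $e^\lambda-1\sim T_0(x)/N$.

(c) Combine (4) with Theorems 3.2(b) and 3.4(b), whose proofs do not use this lemma. ∎

## Appendix B. Analysis of U-CME

We regard both statistics as defined on the whole infinite sample sequence.

**Proof of Theorem 3.3.** *Errors due to $Z$.* Fix a checkpoint $u$ in epoch $i$, and let $\lambda=u/N$. If the leader is $a\ne1$, then $S_{\tilde b}\ge S_1$ and $d_1\ge d_a+1$. By Lemma A.2(a),
$$Z(u)\le B_\lambda(S_a,d_a)+B_\lambda(S_1,d_1)+R_\lambda(S,M(u)).$$

For fixed $a$, each summand $X$ is the Cramér transform of a random variable, evaluated at that variable. So the two-sided Chernoff bound gives $\mathbb P(X\ge x)\le2e^{-x}$, and hence $\mathbb E\,e^{\theta X}\le2/(1-\theta)$ for $0<\theta<1$. The first two summands are independent, and the bound for the third holds conditionally on the set of individuals seen. Markov's inequality with $\theta=1-3/\beta_i$ shows that the sum reaches $\beta_i$ with probability at most
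$$8(e\beta_i/3)^3e^{-\beta_i}\le6\beta_i^3e^{-\beta_i}.$$

Epoch $i$ has at most $2\ell_i$ checkpoints. Also $\ell_i\ge\log(8(i+2))$, which gives $\beta_i\le6.1\,\ell_i$. A union bound over $a$ and $u$ bounds the error probability by
$$\sum_{i\ge0}12K\ell_i(6.1\,\ell_i)^3e^{-\beta_i}\le\delta\sum_{i\ge0}\frac1{(i+2)\log^2(8(i+2))}\le\frac\delta{\log8}<\frac\delta2.$$

*Errors due to $Y$.* This is the mixture argument of [1]. The weights $\pi(\boldsymbol n)=\prod_j\frac1{(n_j+1)(n_j+2)}$ sum to one over $\mathbb Z_{\ge0}^K$. So
$$X_t=\sum_{\boldsymbol n\ne0}\pi(\boldsymbol n)\,\mathcal L_{\boldsymbol n}(t)/\mathcal L_{\boldsymbol d}(t)$$
is a nonnegative supermartingale with $X_0\le1$.

If $\tilde a\ne1$, then $d_1\ge S_{\tilde a}+1$ and $S_1\le S_{\tilde b}$, so $N\ge S+S_{\tilde a}-S_{\tilde b}+1$. Also $\mathcal L_{\boldsymbol d}(t)\le N^{S-t}$ by (3). Keeping only the term $\boldsymbol n=(S_1,\dots,S_K)$ gives $e^{Y(t)}\le X_t$. By Ville's maximal inequality, $X_t$ ever reaches $2/\delta$ with probability at most $\delta/2$. ∎

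**Lemma B.1.** *If $I=I_{\boldsymbol d}(u/N)\ge1$ and $0<\xi<1$, then $\mathbb P\big(Z(u)<(1-\xi)I\big)\le6Ke^{-c\xi^3I}$.*

*Proof.* Apply Lemma A.3 with $\lambda=u/N$ and $\varepsilon=\xi/13$, and work on $G_0\cap\dots\cap G_K$. Community 1 is then the leader. By Lemma A.1(a), for all $\mu$,
$$F_\mu(S_1,S_{\tilde b})\ge(1-8\varepsilon)F_\mu(s_1,s_2).$$

If $\mu\ge\lambda-\varepsilon$, then Lemma A.1(b) gives $F_\mu(s_1,s_2)\ge e^{-4\varepsilon}(I-\varepsilon)\ge(1-5\varepsilon)I$, and $R_\mu\ge0$.

If $\mu<\lambda-\varepsilon$, then $\lambda>\varepsilon$. Taking $\nu=\lambda$ and using (13) gives $R_\mu(S,M(u))\ge(1-2\varepsilon)sD(\lambda,\mu)-\varepsilon I$, which we combine with (9).

In both cases $F_\mu(S_1,S_{\tilde b})+R_\mu(S,M(u))\ge(1-13\varepsilon)I$. ∎

**Proof of Theorem 3.4.** (a) Let $U$ be the first checkpoint at which $Z$ reaches its threshold. Then $\tau_\delta\le M(U)$, and $\mathbb E\,M(U)=\mathbb E\,U$ by Wald's identity.

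Put $T=T_{\boldsymbol d}(\Lambda)$, and note that $\Lambda>2$. Pinsker's inequality gives $g^*\ge\Delta^2/(2N^2)$, and $h^*\le\min\{1,2\Delta/N\}$. So (4) implies
$$\max\{\Lambda,N/\Delta\}\le T\le2\Lambda(N/\Delta)^2.$$

Let $\omega\ge1$. By the lower bound on $T$, the epoch $i$ containing $\omega T$ has $i+2\ge\log(eN/\Delta)$, and so $\ell_i\ge\Lambda$. Hence there is a checkpoint $u\in[\omega T,(1+2/\Lambda)\omega T]$. By the upper bound on $T$, its epoch $i'$ has $i'+2\le C\omega\Lambda\log(eN/\Delta)$. Therefore
$$\beta_{i'}\le\Lambda+C\log(\omega\Lambda),$$
whereas Lemma 3.1 gives $I_{\boldsymbol d}(u/N)\ge\omega\Lambda$.

Let $\varepsilon=C_1(\log(K\Lambda)/\Lambda)^{1/3}$, where $C_1$ is a large absolute constant, and let $\omega\ge1+\varepsilon$. Since $\log\omega\le\sqrt{\omega-1}$ and $\varepsilon\ge C_1\Lambda^{-1/3}$,
$$\beta_{i'}\le\Lambda+\frac{(\omega-1)\Lambda}2=(1-\xi)\,\omega\Lambda,\qquad\text{where }\xi=\frac{\omega-1}{2\omega}.$$
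Moreover $\xi^3\omega\ge\min\{1,\varepsilon^2\}(\omega-1)/32$. Lemma B.1 gives
$$\mathbb P\big(U>(1+2/\Lambda)\omega T\big)\le6K\exp\big(-c\min\{1,\varepsilon^2\}(\omega-1)\Lambda\big).$$

We have $\Lambda\min\{1,\varepsilon^2\}\ge1$. Since $\log(K\Lambda)\le2\Lambda$, we also have $\Lambda\min\{\varepsilon,\varepsilon^3\}\ge\frac12C_1\log(K\Lambda)$. For large $C_1$, the integral of the tail bound over $\omega\ge1+\varepsilon$ is thus at most $C/\Lambda$. Hence
$$\mathbb E\,U\le(1+2/\Lambda)(1+\varepsilon+C/\Lambda)\,T,$$
which proves (a).

(b) Let $t_c$ be the time by which every individual has been seen. It does not depend on $\delta$, and $\mathbb E\,t_c\le N(1+\log N)$. For $t\ge t_c$, we have $Y(t)=th^*-c_{\boldsymbol d}$, where $c_{\boldsymbol d}$ depends only on $\boldsymbol d$. So
$$\tau_\delta\le\max\big\{t_c,\ (L+\log2+c_{\boldsymbol d})/h^*+1\big\},$$
and both claims follow. ∎

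## Appendix C. Lower bounds

Fix a $\delta$-PC algorithm with stopping time $\tau$. Draw $M\sim\mathrm{Poisson}(N\lambda)$ independently of everything else. Let $\mathbb Q_{\boldsymbol d,\lambda}$ be the joint law of $M$, the first $M$ observations and the algorithm's random seed.

Let $E=\{\tau\le M,\ \hat a=1\}$. If $\boldsymbol d'$ is an instance with mode 2, then $\mathbb Q_{\boldsymbol d',\mu}(E)\le\delta$ for every $\mu$. By (3), the log-likelihood ratio of $\mathbb Q_{\boldsymbol d,\lambda}$ to $\mathbb Q_{\boldsymbol d',\mu}$ is
$$\mathcal R=\sum_{j=1}^K\log\frac{\mathrm{Bin}(S_j;d_j,q)}{\mathrm{Bin}(S_j;d_j',q_\mu)}+M\log\frac\lambda\mu-S[\psi(\lambda)-\psi(\mu)].\tag{14}$$
Since $\tau$ and $M$ are independent, $\mathbb P(\tau>M)\le\mathbb E[\tau/(M+1)]\le\mathbb E[\tau]/(N\lambda)$. Hence
$$\mathbb E[\tau]\ge N\lambda\big(1-\delta-\mathbb Q_{\boldsymbol d,\lambda}(E)\big).\tag{15}$$

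**Proof of Theorem 3.2(a).** Take $\mu=\lambda$ and, as in [1, 4], $\boldsymbol d'=(d_1,d_1+1,d_3,\dots,d_K)$. By Jensen's inequality,
$$\mathbb E\,\mathcal R=\sum_{l=1}^{\Delta+1}\mathbb E\log\frac{e^\lambda(d_2-S_2+l)}{d_2+l}\le\sum_{l=1}^{\Delta+1}\log\Big(1+\frac{l(e^\lambda-1)}{d_2+l}\Big)\le4J(\lambda).$$
Choose $\lambda=J^{-1}(L/50)$. For $\delta\le1/4$ we have $kl(\frac12,\delta)\ge L/10$, so the data processing inequality forces $\mathbb Q_{\boldsymbol d,\lambda}(E)<1/2$. By (15), $\mathbb E[\tau]\ge N\lambda/4$. Now use (12) and the concavity of $J^{-1}$. ∎

**Proof of Theorem 3.2(b).** The alternative that we need may have $d_1'<d_1$, which makes the relative entropy infinite. We therefore bound $\mathcal R$ with high probability.

Let $\varepsilon=C_2(K'\log L/L)^{1/3}$. We may assume that $\varepsilon$ is below any given absolute constant, since otherwise the claim is vacuous for large $C$. In particular, $L$ is large. Choose $\lambda$ so that
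$$I=(1-C_3\varepsilon)L\ge L/2,$$
where the absolute constant $C_3$ is fixed in Step 5. Take $C_2\ge2$ so large that $\varepsilon^3I\ge12$ and the event $G=G_0\cap G_1\cap G_2$ of Lemma A.3 has probability at least $1-\varepsilon$. As in that lemma, $z=\varepsilon^{3/2}\Delta q\le\Delta q/4$.

*Step 1: the alternative rate.* Let $\mu^*$ attain the minimum in (9). If $\lambda-\mu^*\le\varepsilon$ (Case I), set $\mu=\lambda$. Otherwise (Case II), set $\mu=\mu^*$. Write $q'=q_\mu\le q$. By Lemma A.1(b), in both cases
$$F_\mu(s_1,s_2)+sD(\lambda,\mu)\le(1+C\varepsilon)I.\tag{16}$$

In Case II, (7) and $\lambda/q\le1+\lambda$ give $\varepsilon^2\le4(1+\lambda)L/N$. If $\lambda\ge1$, then $H\ge(\lambda-\log N)/2$, so (11) gives $\lambda\le\log N+96L$. Thus $N\le CL^{5/3}(L+\log N)$, which forces $N<L^3$ for large $L$. So $K'=K$ in Case II.

*Step 2: the alternative instance.* Let $a$ be the largest integer in $[s_1-z,s_1+z]$, and let $b$ be the smallest nonnegative integer in $[s_2-z,s_2+z]$. They exist because $\mathbb P(G)>0$. Since $a-b\ge\Delta q/2$, Lemma A.1(a) with $2\varepsilon$ gives
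$$F_\mu(a,b)\le(1+C\varepsilon)F_\mu(s_1,s_2).\tag{17}$$
Take $m^*$ from Lemma A.2(b) for $(a,b,\mu)$, and let $m=\lfloor m^*\rfloor\ge a$. Define
$$d_1'=m,\qquad d_2'=m+1,\qquad d_j'=\lfloor s_j/q'\rfloor\ge d_j\quad(j\ge3).$$

We claim that $a+b-q'\ge2s_2$. If $\Delta\ge2$, this follows from $2z+q'\le\Delta q$. If $\Delta=1$, then $H\le qe^\lambda/d_1$, so $d_1e^{-\lambda}\le12q/I\le z<1/2$. In that case $a=d_1$ and $b=d_2$, and the claim follows again.

By Lemma A.2(b), $m^*\ge s_2/q'$. So $d_j'\le m$ for $j\ge3$, and $\boldsymbol d'$ has the unique mode 2. The same lemma, with $m\ge m^*/2$ and $a\ge s_1/2$, gives
$$s_1/8\le mq'\le a,\qquad(m+1)q'\ge s_2.\tag{18}$$

*Step 3: the divergences.* By Lemma A.2(b) and (c),
$$B_\mu(a,m)+B_\mu(b,m+1)\le F_\mu(a,b)+2.$$
On $G$ we have $b\le S_2<S_1\le a\le m$. If $S_1\ge mq'$, then $B_\mu(S_1,m)\le B_\mu(a,m)$. Otherwise $|S_1-mq'|\le2z$ by (18), and (5) and (11) give
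$$B_\mu(S_1,m)\le3\Psi(2z,V_1/8)\le C\varepsilon I.$$
Similarly, if $S_2\le(m+1)q'$, then $B_\mu(S_2,m+1)\le B_\mu(b,m+1)$. Otherwise $|S_2-(m+1)q'|\le z$, and $B_\mu(S_2,m+1)\le C\varepsilon I$. Hence, on $G$,
$$B_\mu(S_1,d_1')+B_\mu(S_2,d_2')\le F_\mu(a,b)+C\varepsilon I.\tag{19}$$

In Case I, only the terms $j=1,2$ of (14) are nonzero. In Case II, fix $j\ge3$, and let $n=d_j'$ and $p=s_j/n\le q$. Then
$$\mathbb E\,B_\mu(S_j,n)=B_\mu(s_j,n)+n\,\mathbb E\,kl(S_j/n,p)\le1+\frac{1-q}{1-p}\le2.$$
Here we used Lemma A.2(c) with $n^*=s_j/q'$, and the bound $kl(x,p)\le(x-p)^2/(p(1-p))$. By Markov's inequality, $\sum_{j\ge3}B_\mu(S_j,d_j')\le\varepsilon I$, except with probability at most $2K/(\varepsilon I)\le\varepsilon$.

*Step 4: the prefactors.* We use two standard consequences of Stirling's formula (for the first, see [14, Lemma 17.5.1]):
$$\mathrm{Bin}(x;n,q')\ge\frac{e^{-B_\mu(x,n)}}{\sqrt{1+8x(1-x/n)}},\qquad\mathrm{Bin}(x;d_j,q)\le\frac C{\sqrt{1+V_j}}.$$
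We claim that, on $G$, the $j$th term of (14) is at most $B_\mu(S_j,d_j')+C\log L$. In Case II this is immediate from $S_j\le N<L^3$.

In Case I, let $j\in\{1,2\}$, $x=S_j$ and $n=d_j'$. By (18), $nq-x\le\Delta q+q+2z$, so
$$x(1-x/n)=xe^{-\lambda}+\frac xn(nq-x)\le V_j+3\Delta q.$$
If $\Delta q\ge V_1/2$, then $\Delta q\le3H\le CL$. Otherwise $\Delta q\le V_1-\Delta q\le V_j$. In both situations $1+8x(1-x/n)\le CL(1+V_j)$, which proves the claim.

*Step 5: conclusion.* Insert Steps 3 and 4 into (14), and use (13) in Case II. By (16), (17) and (19), with probability at least $1-2\varepsilon$,
$$\mathcal R\le(1+C\varepsilon)I+CK'\log L\le(1+C_4\varepsilon)I.$$
The absolute constant $C_4$ does not depend on $C_3$. Taking $C_3=C_4+1$ gives $\mathcal R\le(1-\varepsilon)L$ on this event. Therefore
$$\mathbb Q_{\boldsymbol d,\lambda}(E)\le2\varepsilon+e^{(1-\varepsilon)L}\delta\le3\varepsilon.$$
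Since $\delta\le\varepsilon$, (15) gives $\mathbb E[\tau]\ge(1-4\varepsilon)N\lambda$. Finally, Lemma 3.1 gives
$$N\lambda=T_{\boldsymbol d}\big((1-C_3\varepsilon)L\big)\ge(1-C_3\varepsilon)\,T_{\boldsymbol d}(L).\qquad∎$$

**Proof of Theorem 3.6.** We reduce to i.i.d. observations and then use disjoint time windows, in the spirit of [11, 15].

For $|\eta|<1/2$, let $\mathbb P_\eta$ describe the algorithm when every $\sigma_t$ equals 1 and the labels are i.i.d., equal to 1 or 2 with probabilities $\frac12\pm\eta$. For $\eta\ne0$ and large $n$, consider the instances
$$\boldsymbol d^{(n)}=\big(\lfloor n(\tfrac12+\eta)\rfloor,\ \lfloor n(\tfrac12-\eta)\rfloor,\ 1,\dots,1\big).$$
For each $t$, the law of their first $t$ observations converges in total variation to that under $\mathbb P_\eta$. So the algorithm errs with probability at most $\delta$ under $\mathbb P_\eta$. Letting $\eta\to0$ from either side gives $\mathbb P_0(\tau\le t,\ \hat a\ne j)\le\delta$ for $j=1,2$ and all $t$. Hence $\mathbb P_0(\tau<\infty)\le2\delta$.

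Let $x$ be large and $k=\lceil e^x\rceil$. Put $t_0=0$ and, for $1\le i\le k$,
$$\eta_i=x^{-i},\qquad g_i=kl(\tfrac12+\eta_i,\tfrac12)\in[2\eta_i^2,4\eta_i^2],\qquad t_i=\lfloor(x-2x^{2/3})/g_i\rfloor.$$
The windows $(t_{i-1},t_i]$ are disjoint, so some $i$ has $\mathbb P_0(t_{i-1}<\tau\le t_i)\le e^{-x}$. Fix this $i$. By Pinsker's inequality,
$$\mathbb P_{\eta_i}(\tau\le t_{i-1})\le2\delta+\sqrt{t_{i-1}g_i/2}\le2\delta+x^{-1/2}.$$
Under $\mathbb P_{\eta_i}$, the log-likelihood ratio against $\mathbb P_0$ at time $t_i$ has mean at most $x-2x^{2/3}$ and variance at most $Cx$. Chebyshev's inequality and a change of measure give
$$\mathbb P_{\eta_i}(t_{i-1}<\tau\le t_i)\le Cx^{-1/3}+e^{-x^{2/3}}.$$

Now take $\boldsymbol d=\boldsymbol d^{(n)}$ with $\eta=\eta_i$, where $n$ is sufficiently large in terms of $x$. As $x\to\infty$, we have $\Delta/N\to0$ and $g^*\sim g_i$, and
$$\mathbb E[\tau]\ge(1-2\delta-o(1))\,x/g^*.$$
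Moreover,
$$\Lambda\le\log(K/\delta)+\log(1+k\log x)=(1+o(1))\,x.$$
By (4), $T_{\boldsymbol d}(\Lambda)\le\Lambda/g^*$ and $T_{\boldsymbol d}(L)\le L/g^*$, and both claims follow. ∎
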